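\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[lemma]{Definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfW}{\bm{W}}
\newcommand{\bfX}{\bm{X}}
\newcommand{\bfY}{\bm{Y}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bfg}{\bm{g}}
\newcommand{\bfeta}{\bm{\eta}}
\allowdisplaybreaks

\begin{document}

\title[Donsker's Theorem for Brown--Resnick Fields]{Donsker's Theorem and
Kolmogorov--Smirnov Rates for Brown--Resnick Fields}
\author{Claude}
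\date{Autonomous unpublished manuscript}

\begin{abstract}
\citet{AFHZ} study a max-stable process $\bfeta$ through its functional
distribution function $P(\bfeta\le f)$. We determine how well the empirical
distribution function of $n$ independent copies approximates it, uniformly over
all boundaries $f$. We consider Brown--Resnick fields on $[0,1]^d$ with known
margins, whose Gaussian field either has a spectral density of order
$\abs\omega^{-d-2\alpha}$ at infinity, $0<\alpha<2$, or is twice continuously
differentiable with a nondegenerate gradient ($\alpha=2$). If $\alpha<d$, the
Kolmogorov--Smirnov distance has the exact order $n^{-\alpha/(\alpha+d)}$. If
$\alpha=d$, its order lies between $n^{-1/2}(\log n)^{3/4}$ and
$n^{-1/2}\log n$. If $\alpha>d$, Donsker's theorem holds. Within this class,
therefore, it holds on the line precisely for the processes that are almost
surely differentiable at each fixed point, and it never holds in the plane. For
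the Cap\'era\`a--Foug\`eres--Genest estimator of the $D$-norm the threshold is
$\alpha=d/2$.
\end{abstract}

\maketitle

\section{Introduction}

Let $T=[0,1]^d$, and let $E^-(T)$ be the set of bounded functions
$f:T\to(-\infty,0]$. A continuous max-stable process $\bfeta=(\eta_t)_{t\in T}$
with margins $P(\eta_t\le x)=e^x$, $x\le0$, is called \emph{standard} (SMSP).
Its law is described by the \emph{functional distribution function}
\[
F(f):=P(\bfeta\le f)=\exp(-\norm f_D),\qquad
\norm f_D=E\Bigl(\sup_{t\in T}\abs{f(t)}Z_t\Bigr),\qquad f\in E^-(T).
\]
The \emph{generator} $\bfZ$ of the \emph{$D$-norm} $\norm\cdot_D$ is a continuous
nonnegative process with $E(Z_t)=1$ and $E(\sup_tZ_t)<\infty$. If $T$ is a
coastline and $f$ the profile of a dike, then $1-F(f)$ is the probability of a
flood.

\citet{AFH} and \citet{AFHZ} developed extreme value theory in $C[0,1]$ from
this object and showed that much of the multivariate theory carries over. In
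particular, the second paper measures rates of convergence by the supremum
distance between functional distribution functions. It also introduces
differentiability in distribution, and it asks when an SMSP is almost surely
differentiable at a given point.

In finite dimensions, the statistical use of distribution functions rests on
Donsker's theorem, which gives the Kolmogorov--Smirnov distance the order
$n^{-1/2}$ for every distribution. We ask what becomes of this theorem for $F$.
Uniformity in $f$ is needed as soon as the boundary is chosen after looking at
the data, as the profile of a dike is.

We answer the question for the Brown--Resnick fields in common use, including
those with fractional and Mat\'ern variograms and the Smith model. Each of them
has a smoothness index $\alpha\in(0,2]$, and Donsker's theorem holds if and only
if $\alpha>d$. For the original process of \citet{BR} the Kolmogorov--Smirnov
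distance has the exact order $n^{-1/3}$. An estimator that exploits
max-stability satisfies a uniform central limit theorem if and only if
$\alpha>d/2$. The use of max-stability can thus change the exponent of the rate,
which does not happen in finite dimensions.

The results are stated in Section~\ref{sec:results}. Section~\ref{sec:max}
contains the main tool: near the point where it comes closest to a boundary, the
underlying Gaussian field oscillates no more than near a fixed point, up to
constants that do not depend on the boundary. Sections~\ref{sec:upper}
and~\ref{sec:lower} provide the upper and lower bounds. In
Section~\ref{sec:diff} we answer the question on almost sure differentiability,
for every SMSP, and relate it to Donsker's theorem.

Processes are printed in bold, and inequalities between functions hold pointwise.
We write df for distribution function and a.s.\ for almost surely. The letters
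$c,C$ denote positive constants that may change from line to line. They depend
only on the model and on exponents that have been fixed. We write
$a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for large $n$.

\section{The Empirical Functional Distribution Function}\label{sec:results}

Let $\bfeta^{(1)},\bfeta^{(2)},\dots$ be independent copies of an SMSP $\bfeta$,
and put
\[
F_n(f):=\frac1n\sum_{i=1}^n1_{\set{\bfeta^{(i)}\le f}},\qquad
\Delta_n:=\sup_{f\in E^-(T)}\abs{F_n(f)-F(f)}.
\]
For $f\ne0$ the variable $\eta_f:=\sup_t\eta_t/\abs{f(t)}$ is negative
exponential with parameter $\norm f_D$ \citep[Section~2]{AFHZ}. This leads to an
estimator $N_n(f)$ of $\norm f_D$ and to its uniform error,
\[
\log N_n(f):=-\gamma-\frac1n\sum_{i=1}^n\log\bigl|\eta_f^{(i)}\bigr|,\qquad
\Theta_n:=\sup_{f\ne0}\abs{\log N_n(f)-\log\norm f_D},
\]
where $\gamma$ is Euler's constant. It is the functional form, without endpoint
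correction, of the estimator of \citet{CFG}. For a fixed finite set of sites its
uniform central limit theorem is given by \citet{GS}.

The closest earlier limit theorems restrict the boundaries. \citet{KZ} treat
the empirical version of $P(\bfX\le f)$ for randomly shifted processes $\bfX$,
with $f$ in classes that satisfy compactness or entropy conditions. \citet{ES}
prove asymptotic normality of empirical tail copulas of functional data,
uniformly over all sets of sites of a fixed maximal size. \citet{BCEV} obtain
uniform linearizations for many margins of a high-dimensional vector. The last
two papers allow unknown margins and data in a domain of attraction. We assume
exact observations with known margins, but we restrict neither $f$ nor the
number of sites.

Let $\bfW=(W_t)_{t\in\R^d}$ be a continuous centered Gaussian field with
stationary increments, $W_0=0$, and variogram
\[
\sigma^2(t)=E(W_t^2)=t^\top\Sigma t+2\int(1-\cos(\omega\cdot t))\,\mu(d\omega).
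\]
The SMSP with generator $\bfZ=\exp(\bfW-\sigma^2/2)$ is the \emph{Brown--Resnick
field} \citep{KSH}.

\begin{defi}\label{def:index}
A Brown--Resnick field has \emph{index} $\alpha$ in either of the following
cases.
\begin{itemize}
\item[(R)] $0<\alpha\le2$, and outside some ball the spectral measure $\mu$ has a
density between $c\abs\omega^{-d-2\alpha}$ and $C\abs\omega^{-d-2\alpha}$.
\item[(S)] $\alpha=2$, the paths of $\bfW$ are twice continuously differentiable,
and $\nabla W_0$ has a nonsingular covariance matrix.
\end{itemize}
We call (R) with $\alpha=2$ the \emph{borderline case}.
\end{defi}

The following two theorems are the main results of the paper.

\begin{theorem}\label{thm:edf}
Let $\bfeta$ be a Brown--Resnick field of index $\alpha$ on $[0,1]^d$.
\begin{itemize}
\item[(i)] If $\alpha>d$, then $\sqrt n(F_n-F)$ converges weakly in
$\ell^\infty(E^-(T))$ to a tight Gaussian process, and
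$E(\Delta_n)\asymp n^{-1/2}$.
\item[(ii)] If $\alpha=d$, then
$c(\log n)^{3/4}\le\sqrt n\,E(\Delta_n)\le C\log n$ for large $n$.
\item[(iii)] If $\alpha<d$, then $E(\Delta_n)\asymp n^{-\alpha/(\alpha+d)}$.
\end{itemize}
In the borderline case the upper bounds in (ii) and (iii) are asserted only up to
a factor $n^{o(1)}$. Whenever $\alpha\le d$, we have $\Delta_n/E(\Delta_n)\to1$
a.s.
\end{theorem}

\begin{theorem}\label{thm:cfg}
Let $\bfeta$ be a Brown--Resnick field of index $\alpha$ on $[0,1]^d$.
\begin{itemize}
\item[(i)] If $\alpha>d/2$, then $\sqrt n(\log N_n-\log\norm\cdot_D)$ converges
weakly in $\ell^\infty(E^-(T)\setminus\set0)$ to a tight Gaussian process, and
$E(\Theta_n)\asymp n^{-1/2}$.
\item[(ii)] If $\alpha=d/2$, then
$c(\log n)^{1/2}\le\sqrt n\,E(\Theta_n)\le C\log n$ for large $n$.
\item[(iii)] If $\alpha<d/2$, then $E(\Theta_n)\asymp n^{-\alpha/d}$.
\end{itemize}
In the borderline case the upper bounds in (ii) and (iii) are asserted only up to
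a factor $n^{o(1)}$. Whenever $\alpha\le d/2$, we have $\Theta_n/E(\Theta_n)\to1$
in probability.
\end{theorem}

The powers $3/4$ and $1/2$ are those of the matching theorems of \citet{LS} and
\citet{AKT}. We do not know whether they are sharp here. Transitions of a similar
kind for classes of subsets of $\R^d$ were found by \citet{Dudley}.

The proofs use a logarithmic scale. Let $(U_i)$ be a Poisson process on $\R$ with
intensity $e^{-x}dx$, marked by independent copies $\bfW^{(i)}$ of $\bfW$. We may
assume that
\[
\bfeta=-\exp(\sigma^2/2-\bfY),\qquad\bfY:=\max_i\bigl(U_i+\bfW^{(i)}\bigr).
\]
A \emph{boundary} is a function $g:T\to(-\infty,\infty]$ that is bounded below and
not identically $\infty$. A real function on a finite subset of $T$ is regarded
as a boundary with the value $\infty$ elsewhere. For $w\in C(T)$ put
\[
\lambda_g(w):=\sup_{t\in T}(w(t)-g(t)).
\]
The relation $g=\sigma^2/2-\log\abs f$ identifies the boundaries with the nonzero
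$f\in E^-(T)$, and $\lambda_g(\bfY)=-\log\abs{\eta_f}$. With $P_n$ the empirical
measure, $\Delta_n$ and $\Theta_n$ are therefore the suprema of
$\abs{(P_n-P)\varphi}$ over the classes
\[
\mathcal C:=\set{1_{\set{\lambda_g(\bfY)\le x}}:\inf g=0,\ x\in\R},\qquad
\mathcal L:=\set{\lambda_g(\bfY):\inf g=0},
\]
respectively. The normalization $\inf g=0$ does not affect these suprema.

By approximating a dense sequence in the epigraph of $g$, one obtains $\lambda_g$
as a pointwise limit of functionals $\lambda_{g_j}$, where $g_j$ has rational
values on a finite set of rational sites. The mean and the univariate
Kolmogorov--Smirnov distance of the sample $\lambda_{g_j}(\bfY^{(i)})$ converge
along this sequence. Hence $\Delta_n$ and $\Theta_n$ are measurable, and
$\Delta_n$ is the supremum of the Kolmogorov--Smirnov distances of all finite
dimensional margins.

Finally, let $u$ be a measurable functional with $0<V:=E(e^{u(\bfW)})<\infty$. The
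maximum $u^*:=\max_i(U_i+u(\bfW^{(i)}))$ is attained at an a.s.\ unique index $I$,
and the Mecke formula gives
\begin{equation}\label{eq:tilt}
P\bigl(u^*\in dx,\ \bfW^{(I)}\in dw\bigr)
=e^{-x}\exp(-Ve^{-x})\,dx\;e^{u(w)}P(\bfW\in dw).
\end{equation}
In particular, $u^*-\log V$ is standard Gumbel. Note that
$\lambda_g^*=\lambda_g(\bfY)$.

\section{The Gaussian Field near its Maximum}\label{sec:max}

Throughout this section we assume (R). The global modulus of continuity of $\bfW$
carries a logarithmic factor, which also appears in general bounds for
discretized maxima \citep{BMNZ}. We show that this factor is absent at the
maximizer of $\bfW-g$, uniformly in $g$. Replacing the maximizer by a Gibbs
measure and integrating by parts is a standard device \citep{Chatterjee}. Here it
yields two inequalities that bound each other.

Choose an integer $k_0\ge0$ such that the bounds in (R) hold for
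$\abs\omega\ge2^{k_0}$. Splitting $\mu$ into dyadic annuli, we may write
\begin{equation}\label{eq:layers}
W_t=W^\circ_t+\sum_{k\ge k_0}2^{-k\alpha}\bigl(X_k(2^kt)-X_k(0)\bigr)
\end{equation}
with independent centered Gaussian fields. The field $\bfW^\circ$ has smooth paths.
Each $\bfX_k$ is stationary, with a spectral density that lies between $c$ and $C$
on $\set{1\le\abs\omega<2}$ and vanishes elsewhere. Consequently
\begin{equation}\label{eq:incr}
c\min(1,\abs{x-y}^2)\le E\bigl((X_k(x)-X_k(y))^2\bigr)\le C\min(1,\abs{x-y}^2).
\end{equation}
Fix $\rho\in(0,1)$. We measure the size of the $k$th layer near $t$ by
\[
R_k(t):=\sup_{x\in\R^d}\ \max_{\abs j\le3}\
\frac{\abs{\partial^jX_k(x)}}{(1+\abs{x-2^kt})^\rho}.
\]
Sobolev's embedding and Borell's inequality on unit cubes, followed by a union
bound, give
\begin{equation}\label{eq:tail}
P(R_k(t)>y)\le Ce^{-cy^2},\qquad y\ge0,
\end{equation}
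uniformly in $k$ and $t$. In particular, the series \eqref{eq:layers} converges
uniformly on $T$ a.s.

For a finite set $S\subset T$, a function $g:S\to\R$ and $\beta>0$, define the
random weights
\begin{equation}\label{eq:gibbs}
p_t:=\frac{\exp(\beta(W_t-g(t)))}{\sum_{s\in S}\exp(\beta(W_s-g(s)))},
\qquad t\in S.
\end{equation}

\begin{prop}\label{prop:max}
There are constants $c,C$, not depending on $S$, $g$, $\beta$ or $k\ge k_0$, such
that
\begin{gather}
A_k:=2^{-k\alpha}\beta\sum_{s,t\in S}E(p_sp_t)\min(1,4^k\abs{s-t}^2)\le C,
\label{eq:A}\\
E\sum_{t\in S}p_t1_{\set{R_k(t)>y}}\le Ce^{-cy^2},\qquad y\ge0.\label{eq:typical}
\end{gather}
\end{prop}

\begin{proof}
Define $A_k$ by the same formula for all $k\in\Z$, and put $A:=\sup_{k\in\Z}A_k$.
Since $\alpha\le2$ and $\abs{s-t}^2\le d$, we have $A_k\le d4^{k_0}A_{k_0}$ for
$k<k_0$. Thus
\begin{equation}\label{eq:Afinite}
A\le C\sup_{k\ge k_0}A_k\le C\beta<\infty.
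\end{equation}
Fix $k\ge k_0$. Gaussian integration by parts and \eqref{eq:incr} yield
\begin{equation}\label{eq:ibp}
\begin{split}
E\sum_tp_tR_k(t)&\ge E\sum_tp_tX_k(2^kt)\\
&=\frac{\beta2^{-k\alpha}}2\sum_{s,t}E(p_sp_t)\,
E\bigl((X_k(2^kt)-X_k(2^ks))^2\bigr)\ge cA_k.
\end{split}
\end{equation}

For the opposite direction take $y\ge2$ and an integer $\ell\ge0$. Partition $\R^d$
by a lattice of cubes $B$ of side $2^{\ell-k}$, and put
\[
\Phi_B:=\min\Bigl(1,\bigl(\sup_{t\in B}R_k(t)-y+1\bigr)_+\Bigr),\qquad
\pi_B:=\sum_{t\in S\cap B}p_t.
\]
On a cube of side $2^{-k}$ the function $R_k$ varies by at most a constant factor,
so \eqref{eq:tail} gives $E(\Phi_B)\le C2^{\ell d}e^{-cy^2}$.

Let $\nabla$ denote for the moment the gradient along the Cameron--Martin space of
$\bfX_k$. As $\sup_BR_k$ is a supremum of linear functionals with bounded variances,
we have $\abs{\nabla\Phi_B}\le C$. We use the Gaussian covariance identity
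\[
\operatorname{Cov}(\Phi(\bfX),\pi(\bfX))=\int_0^1E\bigl\langle\nabla\Phi(\bfX),
\nabla\pi\bigl(r\bfX+\sqrt{1-r^2}\,\bfX'\bigr)\bigr\rangle\,dr,
\]
where $\bfX'$ is an independent copy of $\bfX$; see \citet{HPA}. Applied to
$\bfX=\bfX_k$ with the other layers held fixed, it gives
\[
E(\Phi_B\pi_B)\le E(\Phi_B)E(\pi_B)+CE\abs{\nabla\pi_B}.
\]
If the vector $v_t$ represents the functional $X_k(2^kt)$, then
\[
\nabla\pi_B=\beta2^{-k\alpha}\sum_{t\in B,\,s\notin B}p_tp_s(v_t-v_s),\qquad
\abs{v_t-v_s}\le C\min(1,2^k\abs{s-t}).
\]
Now sum over $B$ and average over a uniform translation of the lattice. Two sites
$s,t$ are separated with probability at most $C\min(1,2^{k-\ell}\abs{s-t})$. With
the Cauchy--Schwarz inequality we obtain
\begin{align*}
E\sum_tp_t1_{\set{R_k(t)>y}}
&\le C2^{\ell d}e^{-cy^2}
+C2^{-k\alpha}\bigl(2^{k\alpha}A_k\bigr)^{1/2}
\bigl(2^{(k-\ell)\alpha}A_{k-\ell}\bigr)^{1/2}\\
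&\le C2^{\ell d}e^{-cy^2}+CA2^{-\ell\alpha/2}.
\end{align*}
Choose for $\ell$ the integer part of a sufficiently small multiple of $y^2$. Then
\begin{equation}\label{eq:boot}
E\sum_tp_t1_{\set{R_k(t)>y}}\le C(1+A)e^{-cy^2},\qquad y\ge0.
\end{equation}
The left-hand side is also at most one, so integration over $y$ shows that
$E\sum_tp_tR_k(t)\le C\sqrt{\log(2+A)}$. By \eqref{eq:Afinite} and \eqref{eq:ibp}
we have $A\le C\sqrt{\log(2+A)}$. Since $A$ is finite, it follows that $A\le C$.
Inserting this into \eqref{eq:boot} proves \eqref{eq:typical}.
\end{proof}

\section{Brackets and Upper Bounds}\label{sec:upper}

The boundaries form a very large class, but a path is sensitive only to a
regularized version of each. This idea is familiar from the $c$-transform in
empirical optimal transport \citep{HSM}. Our paths have no common modulus of
continuity, and Proposition~\ref{prop:max} takes its place.

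In this section put $a:=\alpha$, except in the borderline case, where $a\in(0,2)$
is arbitrary.

\begin{lemma}\label{lem:brackets}
For $0<\eps\le1$ there are at most $\exp(C\eps^{-d/a})$ pairs $(l,u)$ of measurable
functionals such that
\[
\min w\le l(w)\le u(w)\le\max w,\qquad E\bigl((u(\bfW)-l(\bfW))^4\bigr)\le C\eps^4,
\]
and every boundary $g$ with $\inf g=0$ satisfies $l\le\lambda_g\le u$ for one of
them. In case (S) the functionals are defined on $C^2(T)$.
\end{lemma}

\begin{proof}
Since $\min w\le\lambda_g(w)\le\max w$, the first property can be achieved at the
end by truncation. Let $\kappa>0$ and $T':=[-1,2]^d$. For a boundary $g$ and for
$\psi\in C(T')$ define
\[
\hat g(x):=\inf_{t\in T}\bigl(g(t)+\kappa\abs{t-x}^2\bigr),\qquad
\check\psi(t):=\max_{x\in T'}\bigl(\psi(x)-\kappa\abs{t-x}^2\bigr).
\]
If $\inf g=0$, then $0\le\hat g\le4d\kappa$ on $T'$, and
$x\mapsto\abs x^2-\hat g(x)/\kappa$ is convex with Lipschitz constant $2\sqrt d$. By
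the theorem of \citet{Bronshtein}, a uniformly bounded and uniformly Lipschitz
class of convex functions on $T'$ has $r$-entropy at most $Cr^{-d/2}$ in the
supremum norm. Hence there are at most $\exp(C(\kappa/\eps)^{d/2})$ functions
$\psi\in C(T')$ such that each $\hat g$ satisfies $\psi\le\hat g\le\psi+\eps$ for
one of them. This holds for all $\eps>0$, and $\psi=0$ suffices if
$\eps\ge4d\kappa$. Put
\[
l(w):=\max_{T'}(\hat w-\psi)-\eps,\qquad u(w):=\max_T(w-\check\psi).
\]
From $\check\psi\le g$ we get $\lambda_g\le u$. From $w\le g+\lambda_g(w)$ we get
$\hat w\le\hat g+\lambda_g(w)$, and thus $l\le\lambda_g$.

For $t\in T$ and $\abs q\le2\kappa$ the point $x=t+q/(2\kappa)$ lies in $T'$, and
$\psi(x)\le\check\psi(t)+\kappa\abs{t-x}^2$. Therefore
\begin{equation}\label{eq:width}
l(w)+\eps\ge w(t)-\check\psi(t)-Q(t),\qquad t\in T,
\end{equation}
where
\[
Q(t):=\min_{\abs q\le2\kappa}\ \max_{s\in T}
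\bigl(w(t)+q\cdot(s-t)-w(s)-\kappa\abs{s-t}^2\bigr)\ge0.
\]

\emph{Case (S).} Let $\norm w_{C^2}$ be the maximum over $T$ of $\abs w$,
$\abs{\nabla w}$ and the operator norm of the Hessian. Let $j(w)$ be the least
positive integer that is at least $\norm w_{C^2}$. On $\set{j(w)=j}$ use the above
construction with $\kappa=j$ and with $\eps j^4$ in place of $\eps$. Then $Q=0$, by
the choice $q=\nabla w(t)$. Hence $u-l\le\eps j(w)^4$, and $j(\bfW)$ has all moments
by Fernique's theorem. The logarithm of the number of combined choices of $\psi$ is
at most $C\sum_j(\eps j^3)^{-d/2}\le C\eps^{-d/2}$.

\emph{Case (R).} It suffices to consider $\eps=h^a$ with $h=2^{-k}$, $k\ge k_0$.
Take $\kappa=\eps h^{-2}$, so that there are at most $\exp(Ch^{-d})$ pairs. Fix $b$
with $\max(1,a)<b<2$, take $\rho=a/2$, and put $\theta:=\min(b-a,a/2)$. Define
\begin{align*}
R(t)&:=1+\norm{\bfW^\circ}_{C^2}+\sum_{j\ge k_0}2^{-\theta\abs{j-k}}R_j(t),\\
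q_t&:=\nabla W^\circ_t+\sum_{k_0\le j\le k}2^{j(1-\alpha)}(\nabla X_j)(2^jt).
\end{align*}
Let $s\in T$ and $r=\abs{s-t}$. A layer $j\le k$ contributes to
$\abs{W_s-W_t-q_t\cdot(s-t)}$ at most
\[
CR_j(t)2^{-ja}\min\bigl((2^jr)^2,2^jr\bigr)
\le C\eps R_j(t)2^{-(k-j)(b-a)}(r/h)^b.
\]
A layer $j>k$ contributes at most
\[
2R_j(t)2^{-ja}(1+2^jr)^{a/2}\le2\eps R_j(t)2^{-(j-k)a/2}(1+r/h)^b,
\]
and $\bfW^\circ$ contributes at most $C\eps\norm{\bfW^\circ}_{C^2}(r/h)^b$. Using also
$2^{j(1-\alpha)}\le2^{j(b-a)}$, we obtain
\begin{equation}\label{eq:taylor}
\abs{W_s-W_t-q_t\cdot(s-t)}\le C\eps R(t)(1+r/h)^b,\qquad
\abs{q_t}\le C\eps h^{-b}R(t).
\end{equation}
We claim that, for $w=\bfW$,
\begin{equation}\label{eq:Q}
Q(t)\le C\eps R(t)^{2/(2-b)}.
\end{equation}
If $\abs{q_t}\le2\kappa$, the choice $q=q_t$ gives
$Q(t)\le\eps\sup_{x\ge0}(CR(t)(1+x)^b-x^2)$, which implies \eqref{eq:Q}. Otherwise
\eqref{eq:taylor} shows that $h^{-(2-b)}\le CR(t)$. The choice $q=0$ then gives
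$Q(t)\le C\eps h^{-b}R(t)$, which again implies \eqref{eq:Q}.

Form the weights \eqref{eq:gibbs} with $\check\psi$ in place of $g$. By
\eqref{eq:typical}, \eqref{eq:Q} and Minkowski's inequality we have
$E\sum_tp_tQ(t)^4\le C\eps^4$, uniformly in $S$, $\beta$ and $\psi$. Let $S$ become
dense in $T$ and let $\beta/\log\abs S\to\infty$. Then
$\sum_tp_t(W_t-\check\psi(t))\to u(\bfW)$ a.s., so \eqref{eq:width} gives
\[
u(\bfW)-l(\bfW)\le\eps+\liminf\sum_tp_tQ(t).
\]
Jensen's inequality and Fatou's lemma complete the proof.
\end{proof}

\begin{prop}\label{prop:upper}
The upper bounds and the central limit theorems in Theorems~\ref{thm:edf}
and~\ref{thm:cfg} hold.
\end{prop}

\begin{proof}
We regard an observation as a realization of the whole marked Poisson process.
For a pair from Lemma~\ref{lem:brackets} we have $l^*\le\lambda_g(\bfY)\le u^*$. All
these variables lie between the Gumbel variables $(\min)^*$ and $(\max)^*$, which
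provide an envelope with moments of all orders. Since
$u^*-l^*\le(u-l)(\bfW^{(I)})$, formula \eqref{eq:tilt} and the Cauchy--Schwarz
inequality give
\[
E\bigl((u^*-l^*)^2\bigr)\le
\frac{E\bigl(e^{\max\bfW}(u-l)^2(\bfW)\bigr)}{E(e^{\min\bfW})}\le C\eps^2.
\]
Thus $l^*$ and $u^*$ are Gumbel variables whose locations are bounded and differ by
at most $C\eps$. Take a grid $(x_j)$ of mesh at most $\eps$ in $[-1/\eps,1/\eps]$,
completed by $\pm\infty$. For $x_j\le x\le x_{j+1}$ we have
\[
1_{\set{u^*\le x_j}}\le1_{\set{\lambda_g(\bfY)\le x}}\le1_{\set{l^*\le x_{j+1}}},
\]
and the outer terms differ with probability at most $C\eps$.

Each of $\mathcal C$ and $\mathcal L$ is therefore covered by $\exp(C\eps^{-d/a})$
brackets of $L^1$-size $C\eps$. Their $L^2$-size is $C\eps^\nu$, where $\nu=1/2$ for
$\mathcal C$ and $\nu=1$ for $\mathcal L$. We use two standard facts
\citep[Theorems 2.5.6 and 2.14.2]{VW}. Let a class have an envelope $H\in L^2$, and
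put $J:=\int_0^{\norm H_2}(1+\log N_{[\,]}(r))^{1/2}dr$, where $N_{[\,]}$ is the
$L^2$-bracketing number. Then $\sqrt n\,E\sup\abs{(P_n-P)\varphi}\le CJ$, and the
class is Donsker if $J<\infty$. This settles the case $d<2\nu a$, that is, part (i)
of both theorems.

Otherwise let $\eps=2^{-k}$. For each $\varphi$ in the class and $0\le j\le k$ choose
a bracket $[l_j,u_j]$ of level $2^{-j}$ containing $\varphi$. Put
$\varphi^-:=\max_jl_j$ and $\varphi^+:=\min_ju_j$. There are at most
$\exp(C\eps^{-d/a})$ functions $\varphi^\pm$, and they are still covered by the
brackets of each level $j\le k$. We apply the maximal inequality to this finite
class. As $\varphi^-\le\varphi\le\varphi^+$ and $P(\varphi^+-\varphi^-)\le C\eps$, we
get
\[
E\sup_\varphi\abs{(P_n-P)\varphi}
\le C\eps+\frac C{\sqrt n}\int_0^1\max(r,\eps^\nu)^{-d/(2\nu a)}\,dr.
\]
Take $\eps\asymp n^{-a/(a+d)}$ for $\mathcal C$ and $\eps\asymp n^{-a/d}$ for
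$\mathcal L$. The right-hand side is $O(\eps)$ if $d>2\nu a$, and
$O(n^{-1/2}\log n)$ if $d=2\nu a$. In the borderline case let $a\uparrow2$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We begin by fixing some constants. Choose $M>4$ with
$P(\norm\bfW_\infty>M)\le1/80$. In case (S) we require in addition that
\begin{equation}\label{eq:cond}
P\bigl(\norm\bfW_{C^2}\le M\mid\nabla W_t=v\bigr)\ge1/2,\qquad t\in T,\ \abs v\le3.
\end{equation}
This is possible because the coefficients of the regression of $\bfW$ on
$\nabla W_t$ are bounded in $C^2(T)$, uniformly in $t$.

In case (R) put $k_1:=k_0$. In case (S) choose an integer $k_1$ so large that
$2M\sqrt d\,2^{-k_1}\le1$ and $\sigma^2(t)\ge c\abs t^2$ for
$\abs t\le\sqrt d\,2^{-k_1}$. For $k>k_1$ let
\[
S_k:=2^{-k}\Z^d\cap[0,2^{-k_1})^d,\qquad m_k:=\abs{S_k}=2^{(k-k_1)d}.
\]
For $g:S_k\to\R$ let $\tau_g(w)$ be the maximizer of $w-g$ on $S_k$. It is a.s.\
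unique for $w=\bfW$ and for $w=\bfY$. If $\abs{\min g}\le2$, then \eqref{eq:tilt}
with $u=\lambda_g$ shows that, for every interval $B\subset[-1,1]$,
\begin{equation}\label{eq:transfer}
P\bigl(\tau_g(\bfY)=t,\ \lambda_g(\bfY)\in B\bigr)
\ge c\abs B\,P\bigl(\tau_g(\bfW)=t,\ \norm\bfW_\infty\le M\bigr).
\end{equation}

We will use boundaries under which all sites are equally likely to be maximal.
Consider the function
\[
g\mapsto E\Bigl(\beta^{-1}\log\sum_{t\in S_k}e^{\beta(W_t-g(t))}\Bigr)
+\frac1{m_k}\sum_{t\in S_k}g(t).
\]
It is differentiable and invariant under the addition of constants, and it is at
least $\max g/m_k$ when $\min g=0$. Hence it has a minimizer with $\min g=0$, at
which the weights \eqref{eq:gibbs} satisfy $E(p_t)=1/m_k$ for all $t$. The same
argument with $\beta=\infty$ gives a boundary for which $\tau_g(\bfW)$ is uniform on
$S_k$. It applies to positive multiples of $\bfW$ as well.

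\begin{prop}\label{prop:poly}
The lower bounds in part (iii) of Theorems~\ref{thm:edf} and~\ref{thm:cfg} hold.
\end{prop}

\begin{proof}
Write $S=S_k$ and $m=m_k$. For all $g$ and $\beta$ we have
\begin{equation}\label{eq:ties}
\beta E\Bigl(1-\sum_tp_t^2\Bigr)=\beta\sum_{s\ne t}E(p_sp_t)\le C2^{k\alpha}.
\end{equation}
In case (R) this is \eqref{eq:A}. In case (S) it follows from the choice of $k_1$
and integration by parts, since
\[
\frac\beta2\sum_{s,t}E(p_sp_t)\sigma^2(s-t)=E\sum_tp_tW_t\le E\norm\bfW_\infty.
\]
Choose $\beta\asymp2^{k\alpha}$, $\beta\ge1$, so that \eqref{eq:ties} gives
$E(1-\sum_tp_t^2)\le1/100$. Put $\eps:=1/\beta$, and choose $g$ with $\min g=0$ and
$E(p_t)=1/m$.

The events $G_t:=\set{p_t\ge0.9,\ \norm\bfW_\infty\le M}$ are disjoint. Markov's
inequality gives $\sum_tP(G_t)\ge0.8$ and $P(G_t)\le1/(0.9m)$. Hence
$P(G_t)\ge0.4/m$ for at least $m/3$ sites. On $G_t$ the value of $\bfW-g$ at $t$
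exceeds all other values by more than $\eps$. Define
\[
H_t':=\Bigl\{Y_t-g(t)>\max_{s\ne t}(Y_s-g(s))+\eps\Bigr\},\qquad
H_t:=H_t'\cap\set{0<Y_t-g(t)\le\eps}.
\]
The events $H_t'$ are disjoint. By \eqref{eq:transfer}, applied to
$g+\eps1_{\set t}$, at least $m/3$ sites satisfy $P(H_t')\ge c/m$ and
$P(H_t)\ge c\eps/m$.

For $J\subset S$ let $\varphi_J$ be the indicator of
$\set{\bfY\le g\text{ on }S\setminus J}$. On $H_t$ it equals $1_J(t)$. Let $e_i$ be
independent random signs. The symmetrization inequality \citep[Lemma~2.3.6]{VW}
gives
\[
2nE(\Delta_n)+C\sqrt n\ge E\max_J\sum_{i=1}^ne_i\varphi_J(\bfY^{(i)}).
\]
Choose $J=\{t:\sum_ie_i1_{H_t}(\bfY^{(i)})>0\}$. This set does not depend on the signs
of the observations outside $\bigcup_tH_t$, so their terms have mean zero. The
right-hand side is therefore at least
\[
\frac12\sum_tE\Bigl|\sum_ie_i1_{H_t}(\bfY^{(i)})\Bigr|
\ge\frac12\sum_t\bigl(1-(1-P(H_t))^n\bigr)\ge c\min(m,n\eps).
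\]
The choice $2^{k(\alpha+d)}\asymp n$ yields
$E(\Delta_n)\ge cn^{-\alpha/(\alpha+d)}-Cn^{-1/2}$.

For $\Theta_n$ use $\varphi_J:=\lambda_{g-\eps1_J}(\bfY)$. These variables have bounded
means, and on $H_t'$ they equal $\lambda_g(\bfY)+\eps1_J(t)$. The same argument gives
$2nE(\Theta_n)+C\sqrt n\ge c\eps\min(m,n)$. With $m\asymp n$ we get
$E(\Theta_n)\ge cn^{-\alpha/d}-Cn^{-1/2}$. In part (iii) of either theorem the last
term is negligible.
\end{proof}

In the critical cases a single scale gives only the order $n^{-1/2}$, and the
contributions of about $\log n$ scales have to be added. For this purpose we draw
the boundary at random. Its fluctuations must be visible at every scale, but
small enough to leave the maximizer spread over the sites.

\begin{lemma}\label{lem:random}
There is a constant $c_0>0$ with the following property. Let $K$ be large,
$S=S_K$, $m=m_K$ and $\delta=(c_0/K)^{1/2}$. Then there is a random boundary
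$\bfg=g_0+\delta\bfW'$ on $S$, with $\min g_0=0$ and $\bfW'$ centered Gaussian, such
that:
\begin{itemize}
\item[(a)] For $k_1<k\le K$, the covariance matrix of $\bfW'$ on any translate of
$S_k$ in $S$ is at least $c2^{-2k\alpha}$ times the identity.
\item[(b)] With probability at least $1/2$, the realization $g$ of $\bfg$ is
\emph{good}. This means that $\norm{g-g_0}_\infty\le1$ and that
\begin{equation}\label{eq:good}
P\bigl(\tau_g(\bfW)=t,\ \norm\bfW_\infty\le M\bigr)\ge c/m
\end{equation}
for at least $9m/10$ sites $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $j_1\ge0$ such that $\set{1\le\abs\omega<2}$ contains a cube of side
$2\pi2^{-j_1}$. In case (R) let $\bfW'$ be an independent copy of the right-hand side
of \eqref{eq:layers}, with the constants $X_k(0)$ omitted. In case (S) put
\[
W_t':=\sum_{j=0}^{K+j_1}2^{-2j}X_j'(2^jt),
\]
where the $\bfX_j'$ are independent stationary Gaussian fields whose spectral
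density is the indicator of $\set{1\le\abs\omega<2}$.

In both cases the layer $j=k+j_1$ is an independent summand of $\bfW'$. For $t$ in a
translate of $S_k$, the points $2^jt$ lie in a translate of $2^{j_1}\Z^d$. Parseval's
identity on the cube above gives
$\operatorname{Var}(\sum_tz_tX_j'(2^jt))\ge c\sum_tz_t^2$, which proves (a).
Moreover $E\norm{\bfW'}_\infty\le C$, so $P(\norm{\bfg-g_0}_\infty>1)\to0$ as
$K\to\infty$. It remains to obtain the second condition in (b) with probability at
least $4/5$.

\emph{Case (R).} Choose $g_0$ such that $\tau_{g_0}(\sqrt{1+\delta^2}\,\bfW)$ is
uniform on $S$, and put $\pi_t:=P(\tau_{\bfg}(\bfW)=t\mid\bfW')$. Up to additive
constants, $\bfW-\delta\bfW'$ has the law of $\sqrt{1+\delta^2}\,\bfW$. Thus
$E(\pi_t)=1/m$.

The hypercontractive inequality of \citet{Nelson} states that
$\norm{E(\phi(N)\mid N')}_2\le\norm{\phi(N)}_{1+r^2}$ for standard Gaussian vectors
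$N,N'$ that are jointly Gaussian with cross covariance $r$ times the identity. Here
it applies with $r^2=\delta^2/(1+\delta^2)$, and gives
\[
E(\pi_t^2)\le m^{-2/(1+r^2)}\le m^{-2+2\delta^2}\le2^{2dc_0}m^{-2}.
\]
For small $c_0$, Chebyshev's inequality yields $P(\pi_t<1/(2m))\le1/100$. With
probability at least $4/5$, therefore, at most $m/20$ sites have $\pi_t<1/(2m)$. For
every $g$, at most $m/20$ sites have
$P(\tau_g(\bfW)=t,\ \norm\bfW_\infty>M)>1/(4m)$, by the choice of $M$. All remaining
sites satisfy \eqref{eq:good}.

\emph{Case (S).} Put $g_0(t):=M\abs t^2$. Call $t$ \emph{flat} if
$\delta\abs{\nabla W_t'}\le1$ and
\[
\delta\abs{W_s'-W_t'-\nabla W_t'\cdot(s-t)}\le\abs{s-t}^2,\qquad s\in T.
\]
Let $\Gamma_j$ be the Hessian of $\bfX_j'$ at $2^jt$, and define $R_j'(t)$ as in
Section~\ref{sec:max}. Put $r=\abs{s-t}$. A layer with $2^jr\le1$ contributes
$\frac12(s-t)^\top\Gamma_j(s-t)+O(R_j'(t)2^jr^3)$ to the Taylor remainder of
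$\bfW'$. Any other layer contributes $O(R_j'(t)2^{-j}r)$. Hence the remainder,
divided by $r^2$, is at most
\[
\max_i\Bigl\Vert\sum_{j\le i}\Gamma_j\Bigr\Vert+C\max_jR_j'(t).
\]
By Doob's inequality and \eqref{eq:tail}, the expectation of this bound is at most
$C\sqrt K$. Also $E\abs{\nabla W_t'}\le C$. For small $c_0$ each site is thus flat
with probability at least $49/50$, and with probability at least $4/5$ there are
at least $9m/10$ flat sites.

Let $t$ be flat, and regard $g=g_0+\delta\bfW'$ as a fixed function on $T$. Then
$\abs{\nabla g(t)}\le2$. By \eqref{eq:cond} the event
\[
\set{\norm\bfW_{C^2}\le M,\ \abs{\nabla W_t-\nabla g(t)}\le2^{-K}}
\]
has probability at least $c/m$. On this event, every $s\in S\setminus\set t$ satisfies
\[
(W_s-g(s))-(W_t-g(t))\le2^{-K}r+(M/2-M+1)r^2<0,
\]
because $r\ge2^{-K}$ and $M>4$. This proves \eqref{eq:good}.
\end{proof}

\begin{prop}\label{prop:critical}
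The lower bounds in part (ii) of Theorems~\ref{thm:edf} and~\ref{thm:cfg} hold.
\end{prop}

\begin{proof}
For Theorem~\ref{thm:edf} put $\varphi_g:=1_{\set{\lambda_g(\bfY)\le0}}$ and
$\nu:=1/2$. For Theorem~\ref{thm:cfg} put $\varphi_g:=\lambda_g(\bfY)$ and $\nu:=1$.
In both cases $\nu\alpha=d/2$, so that $d\le4$. We apply Lemma~\ref{lem:random}
with $K:=\lfloor(\log_2n)/(8d)\rfloor$, and we write
$\varrho(g,g'):=\norm{\varphi_g-\varphi_{g'}}_2$.

Let $g,g'$ be good. On $\set{\tau_g(\bfY)=t}$ we have
$\lambda_{g'}(\bfY)\ge\lambda_g(\bfY)+g(t)-g'(t)$. If $g(t)>g'(t)$ and, in addition,
$-\min(1,g(t)-g'(t))<\lambda_g(\bfY)\le0$, then
$\lambda_g(\bfY)\le0<\lambda_{g'}(\bfY)$. We use \eqref{eq:transfer} and
\eqref{eq:good}, and then exchange the roles of $g$ and $g'$. For either choice of
$\varphi_g$ this gives
\begin{equation}\label{eq:sep}
\varrho(g,g')^{1/\nu}\ge E\abs{\varphi_g-\varphi_{g'}}
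\ge\frac cm\sum_{t\in S^*}\min(1,\abs{g(t)-g'(t)}),
\end{equation}
where $S^*\subset S$ has at least $4m/5$ elements.

We claim that there is $c_1>0$ such that, with
$r_k:=c_1(\delta2^{-k\alpha})^\nu$, every good $g$ satisfies
\begin{equation}\label{eq:ball}
P\bigl(\bfg\text{ is good},\ \varrho(g,\bfg)\le r_k\bigr)\le2e^{-m_k},
\qquad k_1<k\le K.
\end{equation}
Call a site \emph{close} if $\abs{\bfg(t)-g(t)}\le c_2\delta2^{-k\alpha}$. By
Lemma~\ref{lem:random}(a), the probability that at least half of the sites of a
given translate of $S_k$ are close is at most $2^{m_k}(Cc_2)^{m_k/2}$. We choose
$c_2$ so small that this is at most $e^{-m_k}$. If $c_1$ is small enough, then
\eqref{eq:sep} shows that on the event in \eqref{eq:ball} at least $3m/4$ sites are
close. The set $S$ is a disjoint union of translates of $S_k$, and at least half of
them then have at least half of their sites close. Markov's inequality gives
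\eqref{eq:ball}.

Let $\mathcal G$ be a finite set of good boundaries that is a $2^{-10K}$-net of all
good boundaries in the supremum norm. We can achieve
$\log\abs{\mathcal G}\le L:=CKm$. Every good boundary has $\varrho$-distance at most
$C2^{-5K}$ from $\mathcal G$, since $\lambda_g(\bfY)$ has a bounded density. Let
$(\xi_g)_{g\in\mathcal G}$ be centered Gaussian with
$E(\xi_g\xi_{g'})=E(\varphi_g\varphi_{g'})$. By the majorizing measure theorem
\citep[Theorem~2.4.1]{Talagrand}, there are sets $\mathcal G_j\subset\mathcal G$ with
$\abs{\mathcal G_j}\le2^{2^j}$ and
\[
\max_{g\in\mathcal G}\sum_{j\ge0}2^{j/2}\varrho(g,\mathcal G_j)
\le CE\Bigl(\max_{g\in\mathcal G}\xi_g\Bigr).
\]
We keep only the indices $j=(k-k_1)d$ with $k_1+3\le k\le K$, for which
$2^j=m_k\ge8$. The inequality then extends to all good $g$, at an additive cost
of at most $C\sqrt m\,2^{-5K}\le C$. By \eqref{eq:ball},
\[
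P\bigl(\bfg\text{ is good},\ \varrho(\bfg,\mathcal G_j)>r_k\bigr)
\ge\tfrac12-2(2/e)^{m_k}\ge\tfrac14.
\]
Integrating over the good realizations of $\bfg$ and using $\nu\alpha=d/2$, we
obtain
\begin{equation}\label{eq:gauss}
E\Bigl(\max_{g\in\mathcal G}\xi_g\Bigr)\ge c\sum_{k=k_1+3}^K\sqrt{m_k}\,r_k-C
\ge cK\delta^\nu-C\ge cK^{1-\nu/2}-C.
\end{equation}
The means $E(\varphi_g)$ are bounded. Hence \eqref{eq:gauss} also holds for the
centered Gaussian vector $(\tilde\xi_g)$ with covariances
$\operatorname{Cov}(\varphi_g,\varphi_{g'})$.

We return to the sample by Lindeberg's method, with the smooth maximum used
by \citet{CCK}. The function $x\mapsto L^{-1}\log\sum_{g\in\mathcal G}e^{Lx_g}$ lies
between $\max x$ and $\max x+1$. Its third derivative has norm at most $CL^2$ with
respect to the supremum norm. Moreover $E(\max_g\abs{\varphi_g}^3)\le C$ and
$E(\max_g|\tilde\xi_g|^3)\le CL^{3/2}$. Replacing the $n$ summands one at a time by
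Gaussian vectors gives
\[
\Bigl|E\max_{g\in\mathcal G}\sqrt n(P_n-P)\varphi_g
-E\max_{g\in\mathcal G}\tilde\xi_g\Bigr|\le1+CL^{7/2}n^{-1/2}.
\]
This is bounded, because $L\le Cn^{1/8}\log n$. Since $K\asymp\log n$, and
$1-\nu/2$ equals $3/4$ and $1/2$ in the two cases, the assertion follows from
\eqref{eq:gauss}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:edf} and~\ref{thm:cfg}]
The lower bounds in (i) follow from the central limit theorem for a single $f$.
The other assertions in (i)--(iii) are Propositions~\ref{prop:upper},
\ref{prop:poly} and~\ref{prop:critical}. The bounded differences inequality gives
\[
P\bigl(\abs{\Delta_n-E(\Delta_n)}>\eps E(\Delta_n)\bigr)
\le2\exp\bigl(-2\eps^2n(E\Delta_n)^2\bigr).
\]
If $\alpha\le d$, then $n(E\Delta_n)^2\ge c(\log n)^{3/2}$, so these probabilities
are summable. Finally, $\mathcal L$ has a square integrable envelope. The
Efron--Stein inequality thus gives $\operatorname{Var}(\Theta_n)\le C/n$, which is
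$o((E\Theta_n)^2)$ if $\alpha\le d/2$.
\end{proof}

The proof applies to single Gaussian paths with a random level as well. This
covers randomly shifted Gaussian processes as in \citet{KZ}. With an exponential
level it covers, on the logarithmic scale, the Pareto process $\bfZ/U$, where $U$ is
uniform on $(0,1)$ and independent of $\bfZ$.

\begin{cor}\label{cor:gauss}
Let $\bfW$ satisfy (R) or (S), and let $\zeta$ be a standard normal or standard
exponential variable independent of $\bfW$. Then Theorem~\ref{thm:edf} holds for the
empirical version of $g\mapsto P(\bfW+\zeta\le g)$, indexed by all boundaries $g$.
\end{cor}

\begin{proof}
Put $\bfY:=\bfW+\zeta$. In Proposition~\ref{prop:upper} replace $l^*$ and $u^*$ by
$l(\bfW)+\zeta$ and $u(\bfW)+\zeta$. The brackets for $\mathcal C$ keep their size,
since $\zeta$ is integrable and has a bounded density. The lower bounds use only
\eqref{eq:transfer} and a bound on the density of $\lambda_g(\bfY)$. Inequality
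\eqref{eq:transfer} holds if the density of $\zeta$ is bounded away from zero on
$[-M-3,M+3]$. In the exponential case this is achieved by subtracting $M+3$ from
$\zeta$, which does not change the Kolmogorov--Smirnov distance.
\end{proof}

\section{Almost Sure Differentiability and Donsker's Theorem}\label{sec:diff}

\citet[Section~4]{AFHZ} showed that an SMSP is differentiable in distribution
at a point where its generator is a.s.\ differentiable, and they left a.s.\
differentiability open. That question has a short answer in terms of the extremal
functions of \citet{DEM}.

\begin{prop}\label{prop:diff}
Let $\bfeta$ be any SMSP on $T$ with generator $\bfZ$, and let $t_0\in T$. Then
\[
P(\bfeta\text{ is differentiable at }t_0)
=E\bigl(Z_{t_0}1_{\set{\bfZ\text{ is differentiable at }t_0}}\bigr).
\]
In particular, $\bfeta$ is a.s.\ differentiable at $t_0$ if and only if $\bfZ$ is
differentiable at $t_0$ a.s.\ on $\set{Z_{t_0}>0}$.
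\end{prop}

\begin{proof}
The functions that are differentiable at $t_0$ form a Borel subset of $C(T)$. We may
therefore use the representation $-1/\bfeta=\max_ie^{U_i}\bfZ^{(i)}$
\citep[Section~9.4]{HF}. At $t_0$ the maximum is positive and is attained at an
a.s.\ unique index $I$. Since $E(\sup\bfZ)<\infty$, only finitely many of the functions
$e^{U_i}\bfZ^{(i)}$ exceed half of this value somewhere on $T$. By continuity,
$-1/\bfeta=e^{U_I}\bfZ^{(I)}>0$ in a random neighborhood of $t_0$. So $\bfeta$ is
differentiable at $t_0$ exactly when $\bfZ^{(I)}$ is. Formula \eqref{eq:tilt}, with
marks $\bfZ^{(i)}$ and $u(z)=\log z(t_0)$, shows that $\bfZ^{(I)}$ has the law
$z(t_0)P(\bfZ\in dz)$.
\end{proof}

\begin{cor}\label{cor:donsker}
Let $\bfeta$ be a Brown--Resnick field on $[0,1]^d$ satisfying (R) or (S), and let
$t_0\in T$.
\begin{itemize}
\item[(i)] Donsker's theorem holds for the functional df if and only if $d=1$ and
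$\bfeta$ is a.s.\ differentiable at $t_0$. Otherwise $\sqrt n\,\Delta_n\to\infty$ a.s.
\item[(ii)] Let $d=2$. The uniform central limit theorem holds for $\log N_n$ if and
only if $\bfeta$ is a.s.\ differentiable at $t_0$. Otherwise
$\sqrt n\,\Theta_n\to\infty$ in probability.
\end{itemize}
\end{cor}

\begin{proof}
If $\alpha>1$, then $\bfW$ and $\sigma^2$ are continuously differentiable. In case (R)
this follows from \eqref{eq:layers} and \eqref{eq:tail}. If $\alpha\le1$, then
\eqref{eq:incr} shows that $\sigma^2(h)/\abs h^2\to\infty$ as $h\to0$. The difference
quotients of $\log\bfZ$ at $t_0$ are then Gaussian with variances tending to
infinity, so $\bfZ$ is a.s.\ not differentiable at $t_0$. By
Proposition~\ref{prop:diff}, $\bfeta$ is a.s.\ differentiable at $t_0$ if and only if
$\alpha>1$. As $\alpha\le2$, the assertions follow from Theorems~\ref{thm:edf}
and~\ref{thm:cfg}.
\end{proof}

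We end with the standard models.

\begin{exam}
The variogram $\sigma^2(t)=\abs t^{2H}$, $0<H<1$, satisfies (R) with $\alpha=H$. Hence
$\Delta_n\asymp n^{-H/(H+d)}$ a.s.\ in every dimension. For the original
Brown--Resnick process ($d=1$, $H=1/2$) we obtain $\Delta_n\asymp n^{-1/3}$, whereas
$E(\Theta_n)\le Cn^{-1/2}\log n$. By Corollary~\ref{cor:gauss}, $n^{-1/3}$ is also the
exact Kolmogorov--Smirnov rate for Brownian motion on $[0,1]$ with a standard normal
starting point.
\end{exam}

\begin{exam}
The Mat\'ern model has a spectral density proportional to
$(1+\abs\omega^2)^{-\vartheta-d/2}$, $\vartheta>0$. It satisfies (R) for
$\vartheta\le2$ and (S) for $\vartheta>2$, so $\alpha=\min(\vartheta,2)$. On the line,
Donsker's theorem holds exactly for $\vartheta>1$. In the plane with
$\vartheta=3/2$ we have $\Delta_n\asymp n^{-3/7}$ a.s., while $N_n$ estimates the whole
$D$-norm with relative error of order $n^{-1/2}$.
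\end{exam}

\begin{exam}
The Smith model has $\sigma^2(t)=t^\top\Sigma t$ with $\Sigma$ positive definite, and
it satisfies (S). Donsker's theorem holds for $d=1$. For $d=2$ we have
$\sqrt n\,\Delta_n\ge c(\log n)^{3/4}$ eventually a.s., although the generator depends
on only two normal variables. For $d\ge3$ we have $\Delta_n\asymp n^{-2/(d+2)}$ a.s.
\end{exam}

\end{document}
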